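# Posterior Contraction for Stationary Graphs and Their Changes in Highly Persistent Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the shared-parameter autoregressive model spOUTAR, which Ghosh, Roy, Roy and Ghosal (2025) introduced to compare stationary graphs across an economic crisis. Their Frobenius contraction rate $\sqrt{(p+s)(\log p)/T}$ requires truncated priors and autoregressive roots bounded away from the unit circle, and is informative only for $p\ll T$. We remove these three restrictions, using the ordinary posterior under spike-and-slab priors. If the $j$th latent process has persistence $\kappa_j$ and $\kappa=\max_j\kappa_j$, the squared rate is $\{\sum_j\kappa_j+\kappa s\log(pT)\}/T$. In operator norm, contraction holds for nearly exponential $p$. The change in the precision matrix has the faster squared rate $(\chi+\kappa\delta^2)s\log(pT)/T$, where $\delta$ is the size of the change and $\chi$ measures how unlike the latent spectra are. Matching minimax lower bounds hold when $p$ grows at least polynomially in $T$.

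**Keywords:** Differential network, Minimax rate, Near unit root, Posterior contraction, Stationary graph

## 1 Introduction

Output, prices and employment absorb shocks slowly. A few decades of quarterly data may therefore carry much less information about their stationary dependence than the number of time points suggests. This matters when stationary graphs are compared across an event such as the Great Recession, because a slow excursion can resemble a structural shift.

Ghosh et al. (2025) make such comparisons with the spOUTAR model. It builds on the Orthogonally-rotated Univariate Time series model of Roy et al. (2024a) and lets the two periods share their latent autoregressive (AR) dynamics. Their main theorem gives the Frobenius rate $\sqrt{(p+s)(\log p)/T}$ for one precision matrix, as obtained for independent data by Banerjee and Ghosal (2015). The theorem confines the partial autocorrelations to a fixed compact set and truncates the priors accordingly. It does not show how accuracy deteriorates near the boundary of stationarity, which is where their simulations are run. Nor does it give a separate rate for the change between the periods.

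Among related results, Roy et al. (2024b) obtain the rate $p\sqrt{(\log T)/T}$ in a vector autoregression. For independent data, Lee et al. (2019) treat sparse Cholesky factors with $p\gg T$, and Zhao et al. (2014) estimate a difference of precision matrices directly. Chen et al. (2013) and Shu and Nan (2019) study frequentist estimators under temporal dependence. Zhai, Kolar and Wu (2026) and Zhai, Zhong and Wu (2026) develop confidence regions and tests under long memory. These procedures start from sample covariances and do not use shared dynamics. Simchowitz et al. (2018) and Ziemann (2024) show that AR coefficients can be learned without mixing, but their target is not the stationary precision matrix.

In this paper, we determine how persistence affects the spOUTAR posterior. For each precision matrix, the squared rate is linear in the persistence, and no estimator has a better dependence in the worst case. For the change, the penalty can disappear. If the latent innovation variances are comparable, a small change is learned at the rate for independent data.

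Section 2 specifies the model and the prior, and Section 3 states the upper and lower bounds. Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Methodology

Let $[n]=\{1,\dots,n\}$. The Frobenius and operator norms are $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm op}$, and $X^*$ is the conjugate transpose of $X$. For a function $g$ on the complex unit circle, $\int g$ is its average over the circle. Spectral densities are normalized so that this average is the variance. The backshift operator is $\mathcal B$.

There are $K\in\{1,2\}$ independent periods, and $K=1$ is the setting of Theorem 1 of Ghosh et al. (2025). In period $r$ we observe $Y_{r,t}\in\mathbb R^p$ for $t=1-q,\dots,T$, where

$$Y_{r,t}=B_r^{-1}Z_{r,t},\qquad B_r=U^{\rm T}D(I-L_r)^{\rm T},\qquad U=(I-A)(I+A)^{-1}.$$

Here $D=\operatorname{diag}(d_1,\dots,d_p)$ has positive diagonal, $L_r$ is strictly lower triangular and $A$ is skew-symmetric. The components of $Z_{r,t}$ are independent, centered, stationary Gaussian AR processes with unit variance. Their orders are unknown and at most a fixed $q\ge1$. The stationary precision matrix is

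$$\Omega_r=\Sigma_r^{-1}=B_r^{\rm T}B_r=(I-L_r)D^2(I-L_r)^{\rm T}.$$

In both periods, component $j$ has partial autocorrelations (PACFs) $\rho_{j,1},\dots,\rho_{j,q}\in(-1,1)$. The Durbin–Levinson recursion gives its AR polynomial $\zeta_j(z)=1-\sum_k\varphi_{j,k}z^k$. Its innovation variance is $\sigma_j^2=\prod_k(1-\rho_{j,k}^2)$, and its spectral density is $f_j=\sigma_j^2/|\zeta_j|^2$.

Write $\theta$ for the full parameter and put $W_r(z)=\operatorname{diag}\{\zeta_j(z)/\sigma_j\}B_r$. As in Section 3 of Ghosh et al. (2025), we condition on the first $q$ observations. Up to a constant, the log-likelihood is

$$\sum_{r=1}^K\Big\{T\log|\det W_r(0)|-\frac12\sum_{t=1}^T\|W_r(\mathcal B)Y_{r,t}\|^2\Big\}.\tag{1}$$

We use neither a Whittle approximation nor a nugget.

### 2.1 Prior specification

Put $\Lambda=pT$ and $\ell=\log\Lambda$. The following parameters are independent a priori.

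- *Prior for $D$.* Each $d_j$ has a fixed continuous positive density $\pi_d$ on $(0,\infty)$, for example an inverse Gaussian density.
- *Prior for the PACFs.* Each $\rho_{j,k}$ is uniform on the whole of $(-1,1)$.
- *Prior for $L_r$ and $A$.* Each sub-diagonal entry is nonzero with odds $w\in[\Lambda^{-a-1},\Lambda^{-a}]$, where $a$ is a constant. A nonzero entry is drawn from a slab density which, on each fixed bounded interval, is at least $1/\Lambda$ for large $T$.

Any fixed continuous positive slab qualifies. So does a standard normal variable soft-thresholded at $\sqrt{2a\ell}$. There are no truncations or tail conditions, and the prior uses neither the true sparsity nor the true persistence.

## 3 Posterior convergence

True values carry the subscript $0$ and may vary with $T$, as may $p$. Factor $\zeta_{0,j}(z)=\prod_{k=1}^q(1-\lambda_{j,k}z)$, where $|\lambda_{j,k}|<1$, and define the persistence by

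$$\kappa_j=\big(1-\max_k|\lambda_{j,k}|\big)^{-1},\qquad\kappa=\max_j\kappa_j.$$

Our conditions are the following.

**(B1)** *Bounded truth.* For a fixed $M\ge1$, the eigenvalues of each $\Omega_{0,r}$ lie in $[1/M,M]$ and the entries of $A_0$ lie in $[-M,M]$.

**(B2)** *Sparsity.* The matrices $L_{0,1},\dots,L_{0,K},A_0$ have $s$ nonzero sub-diagonal entries in total.

**(B3)** *Growth.* $\kappa(s+1)\ell=o(T)$.

One result needs only the next condition, which (B3) implies with $b=1$.

**(B3′)** *Weak growth.* $(s+1)\ell=o(T)$ and $\kappa\le\Lambda^b$ for a fixed $b\ge1$.

Throughout, the prior exponent satisfies $a\ge a_0$, where $a_0$ depends only on $q$ and $b$. A statement holds *with high posterior probability* if the expected posterior probability of its failure tends to zero. Constants $C$ depend only on $q,b,M,a$ and $\pi_d$.

**Theorem 1.** *Assume (B1)–(B3), and let $r\in[K]$.*

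*(a) For every $m_T\to\infty$,*

$$\mathrm E\,\Pi\big(\|\Omega_r-\Omega_{0,r}\|_{\rm F}+\|\Sigma_r-\Sigma_{0,r}\|_{\rm F}\ge m_T\epsilon_T\mid Y\big)\to0,\qquad\epsilon_T^2=\frac{\sum_{j=1}^p\kappa_j+\kappa s\ell}{T}.$$

*(b) With high posterior probability, $L_1,\dots,L_K,A$ have at most $2s$ nonzero sub-diagonal entries in total, and*

$$\|\Omega_r-\Omega_{0,r}\|_{\rm op}^2\le\frac{C\kappa(s+1)\ell}{T},\qquad\sum_{i\ne j}(\Omega_r-\Omega_{0,r})_{ij}^2\le\frac{C\kappa s\ell}{T}.$$

*Both bounds also hold for $\Sigma_r$.*

Condition (B2) counts entries of the Cholesky factor, where the prior puts its zeros. Ghosh et al. (2025) count entries of $\Omega_0$, whose Cholesky factor may be much denser. That case is covered by moving the prior to $\Omega$.

**Corollary 1.** *Let $K=1$. Give each $\Omega_{jj}^{1/2}$ the density $\pi_d$, give the sub-diagonal entries of $\Omega$ the above spike-and-slab prior, and condition their product law on positive definiteness. Then Theorem 1 holds with $\Omega$ replacing $L_1$ in all counts of nonzero entries.*

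The compactness condition of Ghosh et al. (2025) makes $\kappa$ bounded. In that special case $\epsilon_T^2\asymp(p+s\ell)/T$, so the dimension no longer carries a logarithm. For $\log p\asymp\log T$, this rate is never slower than theirs and is strictly faster when $s=o(p)$. If $\log p=o(\log T)$, our sparsity term carries $\log T$, as do the prior mass and entropy bounds in their proof.

Theorem 1 also allows the roots to approach the unit circle, almost as fast as $1/T$ when $(s+1)\ell$ is logarithmic in $T$. Part (b) allows $\log p$ to be almost of order $T$. For bounded $\kappa$ and $\log T\lesssim\log p$, its operator norm rate is the one that Rothman et al. (2008) obtained for a penalized estimator from independent data.

Now let $K=2$. We consider the difference $\Omega_{21}=\Omega_2-\Omega_1$ and the relative change

$$G=B_2^{-1}B_1=(I-L_2)^{-\rm T}(I-L_1)^{\rm T}.$$

We have $\Omega_1=G^{\rm T}\Omega_2G$, and $\Omega_1=\Omega_2$ exactly when $G=I$. Define

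$$\delta=\|L_{0,2}-L_{0,1}\|_{\rm op},\qquad\chi=\max_{i,j}\Big(\int\frac{f_{0,j}}{f_{0,i}}\Big)^{-1},\qquad\bar\chi=\max_{i,j}\frac{\sigma_{0,i}^2}{\sigma_{0,j}^2}.$$

The Appendix shows that

$$1\le\chi\le\min\{\bar\chi,\,2(q+1)\kappa\},\qquad\text{and}\qquad\chi\le4\sqrt\kappa\ \text{ if }q=1.\tag{2}$$

**Theorem 2.** *Let $K=2$ and assume (B1) and (B2).*

*(a) Under (B3), with high posterior probability,*

$$\|\Omega_{21}-\Omega_{0,21}\|_{\rm F}^2\le C(\chi+\kappa\delta^2)\,\frac{s\ell}{T}.$$

*(b) Under (B3′), with high posterior probability, $\|G-G_0\|_{\rm F}^2\le C\bar\chi\,s\ell/T$.*

The dimension enters these bounds only through its logarithm. If the latent innovation variances are comparable, then $\chi$ and $\bar\chi$ are bounded, whatever the persistence. Changes of size $\delta\lesssim\kappa^{-1/2}$ are then estimated at the rate $\sqrt{s\ell/T}$. By part (b), $G$ is estimated at this rate even when $\kappa\gg T$.

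For the lower bounds, let $\Theta(s,\kappa)$ contain the parameters that satisfy (B1) with $M=4$ and have sparsity at most $s$ and persistence at most $\kappa$. Let $\Theta(s,\kappa,\chi,\delta)$ be the subset on which the two further indices are at most $\chi$ and $\delta$.

**Theorem 3.** *There are $c,p_0>0$, depending only on $q$, such that the following hold whenever $p\ge p_0$, $4\le s\le p^2$, $\kappa\ge2$ and $\kappa s\log p\le T$. The infima are over all estimators.*

*(a) If $q\ge2$ or $s\le p$, then*

$$\inf_{\hat\Omega}\sup_{\theta\in\Theta(s,\kappa)}\mathrm P_\theta\Big(\|\hat\Omega-\Omega_K\|_{\rm F}^2\ge c\kappa\,\frac{p+s\log(ep^2/s)}{T}\Big)\ge\frac14.$$

*(b) Let $K=2$, $s\le p$, $2\le\chi\le\kappa$ and $\chi(\log p)/T\le\delta^2\le1$. If $q=1$, suppose also that $\chi\le\sqrt\kappa$. Then*

$$\inf_{\hat\Omega_{21}}\sup_{\theta\in\Theta(s,\kappa,\chi,\delta)}\mathrm P_\theta\Big(\|\hat\Omega_{21}-\Omega_{21}\|_{\rm F}^2\ge c(\chi+\kappa\delta^2)\frac{s\log p}{T}\Big)\ge\frac14.$$

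By (2), the restrictions on $\chi$ cover its whole range up to constants. Suppose that $\log T\lesssim\log p$ and $s\le p^{2-\gamma}$ for a fixed $\gamma>0$. Then, in the ranges of Theorem 3, the rates in Theorems 1(a) and 2(a) are minimax optimal. One posterior attains both without knowing $s,\kappa,\chi$ or $\delta$.

The proofs do not use the general contraction theorem of Roy et al. (2024a). We prove a uniform likelihood ratio inequality in the style of Wong and Shen (1995). It combines a Hellinger martingale (Jacod and Shiryaev, 2003) with a count of polynomial sign patterns, a device used by Goldberg and Jerrum (1995) to bound VC dimensions. The size of the support is controlled by the prior, as in Castillo and van der Vaart (2012). The sharp dependence on persistence comes from Lemma 2 for a single matrix, and from the triangular form of $G$ for the change.

## 4 Discussion

Persistence makes stationary variances hard to learn, while one-step dynamics remain easy to learn. When two periods share their latent processes, the one-step dynamics already identify the transformation between the periods. Theorem 2 quantifies the resulting gain and gives a theoretical reason for sharing parameters.

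Our results assume Gaussian innovations, a fixed bound on the AR orders and a sparse rotation. The prior inclusion odds are tied to $pT$, and we have not optimized $a_0$. We do not analyze the hyperpriors on the thresholds and on $\pi_d$ that Ghosh et al. (2025) use in computation. The optimal logarithm for $\log p=o(\log T)$, the optimal operator norm rate and the coverage of credible intervals remain open.

## A Appendix

Sections A.1–A.5 assume (B1), (B2) and (B3′), with $T$ sufficiently large. The positive constants $c_1,c_2,\dots$ depend only on $q$ and $b$. Unnumbered constants may change from line to line.

### A.1 Blocks and spectral bounds

The *support* $S$ of $\theta$ is the set of nonzero sub-diagonal positions in $L_1,\dots,L_K,A$, each labelled by its matrix. Thus $|S_0|=s$ and $\Pi(S)\propto w^{|S|}$. Let $\pi_S$ be the prior given $S$. Let $J_S\subset[p]$ be the set of row and column indices occurring in $S\cup S_0$, and put $J_0=J_{S_0}$.

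Call $J$ a *block* if $J\supset J_0$, or if $J=\{j\}$ with $j\notin J_0$. The coordinates of the data in a block follow a $|J|$-dimensional spOUTAR model. Let $\mathcal L_J(\theta)$ be the ratio of the likelihood of that model to its value at the truth, with $\mathcal L_\emptyset=1$. Successive conditioning gives $\mathrm E\mathcal L_J(\theta)=1$.

If $\theta$ has support $S$ or $S_0$, all model matrices split into the block $J_S$ and singletons. The full likelihood ratio is then

$$\mathcal L_{J_S}(\theta)\prod_{j\notin J_S}\mathcal L_{\{j\}}(\theta).\tag{3}$$

Until Section A.4, all matrices refer to a single block $J$. For $|z|\le1$, define

$$H_r=W_rW_{0,r}^{-1},\qquad P_r=(H_r^*H_r)^{-1},\qquad R_r=H_r(0)^{-1}H_r-I.$$

The errors in the innovation precision and in the one-step predictor are measured by

$$u_r=\|P_r(0)^{-1}-I\|_{\rm F},\qquad v_r^2=\int\|R_r\|_{\rm F}^2.$$

Finally, put

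$$\eta_J^2=\sum_r(u_r^2+v_r^2),\qquad\Delta_J=\sum_r\{\min(u_r^2,1)+\min(v_r^2,1/\kappa)\}.$$

Note that $\Delta_J\le4$, and that $\Delta_J=\eta_J^2$ whenever $\Delta_J<1/\kappa$.

**Lemma 1.** *For every polynomial $h$ of degree at most $q$,*

$$\sup_{|z|\le1}|h/\zeta_{0,j}|^2\le2(q+1)\kappa_j\int|h/\zeta_{0,j}|^2.$$

*Moreover, $\sigma_{0,j}^2\ge\kappa_j^{-2q}$ and $(2\kappa_j)^{-2q}\le f_{0,j}\le2(q+1)\kappa_j$.*

*Proof.* Write $\lambda_k=\lambda_{j,k}$ and $\lambda_{q+1}=0$. Consider the classical Takenaka–Malmquist functions

$$e_k(z)=\frac{\sqrt{1-|\lambda_k|^2}}{1-\lambda_kz}\prod_{i<k}\frac{z-\bar\lambda_i}{1-\lambda_iz},\qquad k\in[q+1].$$

They are orthonormal on the circle by Cauchy's formula. They belong to the $(q+1)$-dimensional space $\{h/\zeta_{0,j}\}$ and therefore span it. Since $|e_k|^2\le(1+|\lambda_k|)/(1-|\lambda_k|)\le2\kappa_j$, the first claim follows from the Cauchy–Schwarz inequality.

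Taking $h=\sigma_{0,j}$ bounds $f_{0,j}$ above. The lower bounds follow from $\sigma_{0,j}^{-2}=\int|\zeta_{0,j}|^{-2}$ and $\kappa_j^{-q}\le|\zeta_{0,j}|\le2^q$. ∎

Each entry in column $j$ of $R_r$ has the form $h/\zeta_{0,j}$ with $\deg h\le q$. Hence, with $\kappa_J=\max_{j\in J}\kappa_j$,

$$\sup_{|z|\le1}\|R_r(z)\|_{\rm F}^2\le2(q+1)\kappa_Jv_r^2.\tag{4}$$

**Lemma 2.** *There is $c>0$ such that, if $\kappa_J\eta_J^2\le c$, then $I/2\preceq P_r\preceq2I$ on the circle, $\Omega_{0,r}/2\preceq\Omega_r\preceq2\Omega_{0,r}$, and*

$$\int\|P_r-I\|_{\rm F}^2\le C\eta_J^2,\qquad\|\Sigma_r-\Sigma_{0,r}\|_{\rm F}^2+\|\Omega_r-\Omega_{0,r}\|_{\rm F}^2\le C\kappa_J\eta_J^2.$$

*Proof.* Drop $r$. We have $P=(I+R)^{-1}P(0)(I+R)^{-*}$. By (4), both $u$ and $\sup\|R\|_{\rm F}$ are small, so $\|P(z)-I\|_{\rm F}\le C(u+\|R(z)\|_{\rm F})$. This proves the assertions about $P$.

The spectral density of $Y$ under $\theta$ is $F=W^{-1}W^{-*}=W_0^{-1}PW_0^{-*}$. Integrating gives $\Sigma_0/2\preceq\Sigma\preceq2\Sigma_0$. For real symmetric $X$ with $\|X\|_{\rm F}=1$, the Cauchy–Schwarz inequality gives

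$$|\operatorname{tr}X(\Sigma-\Sigma_0)|^2=\Big|\int\operatorname{tr}\{W_0^{-*}XW_0^{-1}(P-I)\}\Big|^2\le C\eta_J^2\int\operatorname{tr}(XF_0XF_0).$$

We bound one factor $F_0$ by its supremum and integrate the other. By Lemma 1,

$$\int\operatorname{tr}(XF_0XF_0)\le\sup\|F_0\|_{\rm op}\operatorname{tr}(X\Sigma_0X)\le2(q+1)M^2\kappa_J.$$

This proves the bound for $\Sigma$. The bound for $\Omega$ follows from $\Omega-\Omega_0=\Omega(\Sigma_0-\Sigma)\Omega_0$. ∎

### A.2 Bounds on the likelihood ratio

Let $\varepsilon_{r,t}=W_{0,r}(\mathcal B)Y_{r,t}$, $t\in\mathbb Z$, be the true standardized innovations.

**Lemma 3.** *For every block $J$ and every parameter on it, $\mathrm E\mathcal L_J^{1/4}\le\exp(-c_1T\Delta_J)$.*

*Proof.* The periods are independent, so consider one of them. Put $\mu_t=R(\mathcal B)\varepsilon_t$. It is a function of $Y_{t-1},\dots,Y_{t-q}$, because $RW_0$ is a matrix polynomial of degree at most $q$ that vanishes at zero.

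Given the past, $\varepsilon_t$ has law $\mathrm N(0,I)$ under the truth and $\mathrm N(-\mu_t,P(0))$ under $\theta$. The Hellinger affinity of these laws is $e^{-\beta_t}$, where

$$\beta_t=\frac14\mu_t^{\rm T}\{I+P(0)\}^{-1}\mu_t+\frac12\sum_i\log\frac{1+\nu_i}{2\sqrt{\nu_i}}$$

and the $\nu_i$ are the eigenvalues of $P(0)^{-1}$. Successive conditioning gives $\mathrm E(\mathcal L_J^{1/2}e^{\sum_t\beta_t})=1$. By the Cauchy–Schwarz inequality,

$$\mathrm E\mathcal L_J^{1/4}\le\big(\mathrm Ee^{-\sum_t\beta_t}\big)^{1/2}.$$

The second term of $\beta_t$ is at least an absolute constant times $\min(u^2,1)$. This suffices if $u>1/2$.

If $u\le1/2$, the first term is at least $\|\mu_t\|^2/12$. The covariance matrix of $(\mu_1,\dots,\mu_T)$ has trace $Tv^2$. Its eigenvalues $\gamma_i$ are at most $\sup\|R\|_{\rm op}^2\le2(q+1)\kappa v^2$. Therefore

$$\mathrm Ee^{-\sum_t\|\mu_t\|^2/12}=\prod_i(1+\gamma_i/6)^{-1/2}\le\exp\Big\{-\frac{Tv^2}{12+4(q+1)\kappa v^2}\Big\}.$$

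Combining the two terms proves the lemma. ∎

Stack the $J$-coordinates of $Y_{r,t},\dots,Y_{r,t-q}$ into a vector $y_{r,t}$, and put $V_{r,J}=\sum_{t=1}^Ty_{r,t}y_{r,t}^{\rm T}$. The sum of squares in (1) equals $\operatorname{tr}(Q_rV_{r,J})$, where

$$Q_r=\sum_{j\in J}\sigma_j^{-2}(\alpha_j\otimes b_{r,j})(\alpha_j\otimes b_{r,j})^{\rm T}.$$

Here $\alpha_j=(1,-\varphi_{j,1},\dots,-\varphi_{j,q})^{\rm T}$, and $b_{r,j}^{\rm T}$ is row $j$ of $B_r$. The leading $|J|\times|J|$ submatrix of $Q_r$ is $W_r(0)^{\rm T}W_r(0)$.

**Lemma 4.** *There is an event $\mathcal E$ of probability at least $1-C/\Lambda$ on which the following hold.*

*(i) The sum of the squares of all observations and of all coordinates of $\varepsilon_{r,t}$, $r\in[K]$, $t\in[T]$, is at most $\Lambda^3$.*

*(ii) $V_{r,J}\succeq\Lambda^{-c_2}I$ for all $r$ and all $J$ with $1\le|J|\le6s+1$.*

*(iii) $\int\mathcal L_J\,d\pi_{S_0}\ge\Lambda^{-c_3(s+|J|)}$ for all $J\supset J_0$, and $\int\mathcal L_{\{j\}}\,d\pi_{S_0}\ge\Lambda^{-c_3}$ for all $j\notin J_0$.*

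*Proof.* Part (i) follows from Markov's inequality.

For (ii), Lemma 1 bounds the true spectral density below by $\tau^2I$, where $\tau^2=M^{-1}(2\kappa)^{-2q}$. The data therefore have the law of a Gaussian vector plus independent $\mathrm N(0,\tau^2I)$ noise.

Let $X$ have columns $y_{r,(q+1)i}$, $1\le i\le\lfloor T/(q+1)\rfloor$. Its entries are distinct observations. Since $s=o(T)$, the orthogonal complement of all but one of its rows has dimension at least $|J|$. Condition on everything except the noise in the remaining row. The distance of that row from the span of the others is then at most $\tau\Lambda^{-3}$ with probability at most $\Lambda^{-3|J|}$.

A union bound over rows, periods and sets $J$ gives total probability at most

$$\sum_{k\ge1}2(q+1)kp^k\Lambda^{-3k}\le C/\Lambda.$$

The diagonal entries of $(XX^{\rm T})^{-1}$ are the inverse squares of these distances. Outside the exceptional event, $\operatorname{tr}(XX^{\rm T})^{-1}\le(q+1)p\tau^{-2}\Lambda^6\le\Lambda^{c_2}$. Since $V_{r,J}\succeq XX^{\rm T}$, part (ii) follows.

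For (iii), condition (B1) gives $d_{0,j}^2\in[1/M,M]$ and bounds the entries of $L_{0,r}$ by $M$. Lemma 1 gives $1-\rho_{0,j,k}^2\ge\Lambda^{-2qb}$. Consider the cube of radius $\Lambda^{-2qb-2}$ around the truth. On it, $1-\rho_{j,k}^2\ge\Lambda^{-2qb}/2$, and $d_j$ is bounded away from zero. Also $\|(I+A)^{-1}\|_{\rm op}\le1$, and $\varphi_j$ is polynomial in $\rho_j$.

Hence the first partial derivatives of $Q_r$ and of $\log|\det W_r(0)|=\sum_j\log(d_j/\sigma_j)$ are bounded on the cube by a power of $\Lambda$ depending only on $q$ and $b$. By (i), the same is true of $\log\mathcal L_J$.

It follows that $\mathcal L_J\ge e^{-1}$ on a concentric cube whose radius is a negative power of $\Lambda$, again depending only on $q$ and $b$. Each free coordinate has prior density at least $1/\Lambda$ there. There are $s+(q+1)|J|$ free coordinates in the first case and $q+1$ in the second. ∎

We use the following form of the theorem of Warren (1968), given by Goldberg and Jerrum (1995). *If $n\ge k$ real polynomials in $k$ variables have degree at most $g$, then their vector of signs takes at most $(8egn/k)^k$ values in $\{-1,0,1\}^n$.*

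Call $(S,J)$ *admissible* if $|S|\le2s$ and $J=J_S\ne\emptyset$, or if $S=\emptyset$ and $J=\{j\}$ with $j\notin J_0$.

**Lemma 5.** *There is an event $\mathcal E'\subset\mathcal E$ of probability at least $1-C/\Lambda$ on which, for every admissible $(S,J)$ and every parameter $\theta$ on $J$ with support $S$,*

$$\log\mathcal L_J(\theta)\le c_4(|S|+|J|)\ell-4c_1T\Delta_J(\theta).$$

*Proof.* Put $n=|S|+|J|$ and $y=\max_r\|Q_r\|_{\rm op}$.

First suppose that $y>\Lambda^{c_2+5}$. We have $|\det W_r(0)|^2\le y^{|J|}$ and $|\det W_{0,r}(0)|^2\ge M^{-|J|}$. On $\mathcal E$, parts (i) and (ii) of Lemma 4 give

$$\log\mathcal L_J\le\Lambda\log y-\tfrac12\Lambda^{-c_2}y+\Lambda^3\le-\Lambda^3.$$

This suffices because $\Delta_J\le4$.

Partition the remaining parameters into deterministic cells. Two parameters share a cell if they have the same value of $\lfloor T\Delta_J\rfloor$ and the same sign of $(Q_r)_{ij}-x$, for all $r,i,j$ and all $x\in\Lambda^{-5}\mathbb Z$ with $|x|\le\Lambda^{c_2+5}$.

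By Cramer's rule, the entries of $Q_r$ are rational functions of the $|S|+(q+1)|J|$ free parameters. They have the common positive denominator $\det(I+A)^2\prod_j\sigma_j^2$, and all degrees are at most $Cp$. The number of sign conditions is at most a fixed power of $\Lambda$. Warren's theorem therefore bounds the number of cells by $\Lambda^{c_5n}$.

In each cell, choose a point $\theta'$ at which $T\sum_r\log|\det W_r(0)|$ is within $1$ of its supremum over the cell. That supremum is finite because $y$ is bounded. For $\theta$ in the same cell, on $\mathcal E$,

$$|\operatorname{tr}\{(Q_r-Q_r')V_{r,J}\}|\le(q+1)p\Lambda^{-5}\cdot(q+1)\Lambda^3\le1.$$

Thus $\log\mathcal L_J(\theta)\le\log\mathcal L_J(\theta')+2$, and $T\Delta_J(\theta)\le T\Delta_J(\theta')+1$. By Lemma 3 and Markov's inequality,

$$\mathrm P\big\{\log\mathcal L_J(\theta')>4(c_5+4)n\ell-4c_1T\Delta_J(\theta')\big\}\le\Lambda^{-(c_5+4)n}.$$

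At most $\Lambda^{2n}$ pairs $(S,J)$ have a given value of $n$. A union bound over cells, pairs and $n\ge1$ completes the proof. ∎

### A.3 Isolated coordinates

For $j\notin J_0$, let $\Pi_j$ be the posterior of $(d_j,\rho_j)$ based on $\mathcal L_{\{j\}}$. The next lemma removes the logarithm from the dimension term.

**Lemma 6.** *There are $c,C>0$ such that, for every $j\notin J_0$,*

$$\mathrm E\int\eta_{\{j\}}^2\,\mathbf 1\{\kappa_j\eta_{\{j\}}^2\le c\}\,d\Pi_j\le C/T.$$

*Proof.* The function $H$ is now scalar and common to the periods. Choose an orthonormal basis $\psi_0=1,\psi_1,\dots,\psi_q$ of the real space of functions $h/\zeta_{0,j}$, where $h$ has real coefficients and degree at most $q$. Orthogonality to $\psi_0$ gives $\psi_k(0)=0$ for $k\ge1$. Write $H=1+\sum_{k=0}^qx_k\psi_k$. Then

$$u=|(1+x_0)^2-1|,\qquad v=\|(x_1,\dots,x_q)\|/(1+x_0),\qquad 1+x_0>0.$$

Let $\mathcal N$ be the ball $\|x\|^2\le1/\{8(q+1)\kappa_j\}$. For small $c$ it contains the set in the indicator, and $\eta_{\{j\}}\le C\|x\|$ on it. By Lemma 1, $|H-1|\le1/2$ on the closed disc for $x\in\mathcal N$. Thus $W=HW_0$ has no zero in the disc, and each $x\in\mathcal N$ corresponds to exactly one $(d,\rho)$.

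*The prior is nearly flat on $\mathcal N$.* The vector $x$ is an invertible affine function of $(d/\sigma)(1,-\varphi_1,\dots,-\varphi_q)$. Step $k$ of the Durbin–Levinson recursion multiplies the previous coefficients by $I-\rho_kE_{k-1}$, where $E_{k-1}$ reverses $k-1$ coordinates. This gives the Jacobian of $\rho\mapsto\varphi$ (Jones, 1987). The prior density of $x$ is therefore proportional to

$$\pi_d(d)\,d^{-q}\sigma^{q+1}\prod_{k=1}^q(1-\rho_k)^{-\lfloor k/2\rfloor}(1+\rho_k)^{-\lfloor(k-1)/2\rfloor}.\tag{5}$$

Let $\tau_k$ be the prediction error variance of order $k$ for this coordinate of $Y$ under $\theta$. Then $\tau_0=d^{-2}$ and $\tau_q=\sigma^2/d^2$. Moreover, $2\tau_{k-1}(1\pm\rho_k)$ is the residual variance of $Y_0\pm Y_k$ given $Y_1,\dots,Y_{k-1}$.

Each of these variances is the minimum of $\int|h|^2F$ over a fixed set of polynomials $h$. Since $F/F_0=|H|^{-2}\in[4/9,4]$, each is within a factor $4$ of its true value. Hence $d$, $\sigma$ and all $1\pm\rho_k$ are within constant factors of their true values, and (5) varies by a bounded factor on $\mathcal N$. It therefore suffices to bound the expectation of

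$$\mathcal I=\int_{\mathcal N}\|x\|^2\mathcal L_{\{j\}}\,dx\Big/\int_{\mathcal N}\mathcal L_{\{j\}}\,dx.$$

*The likelihood is log-concave in $x$.* Put $n=KT$, $\xi_{r,t}=(\psi_k(\mathcal B)\varepsilon_{r,t})_{k=0}^q$ and $\Gamma=\sum_{r,t}\xi_{r,t}\xi_{r,t}^{\rm T}$. Then

$$\log\mathcal L_{\{j\}}=n\log(1+x_0)-\sum_{r,t}\varepsilon_{r,t}\,x^{\rm T}\xi_{r,t}-\tfrac12x^{\rm T}\Gamma x.$$

Its gradient $g$ at zero is a sum of martingale differences, and $\mathrm E\|g\|^2=(q+2)n$.

For a unit vector $y$, the Gaussian process $y^{\rm T}\xi_{r,t}$ has variance $1$. By Lemma 1, its spectral density is at most $2(q+1)\kappa_j$. Hence $\operatorname{Var}(y^{\rm T}\Gamma y)\le Cn\kappa_j$. By polarization and Chebyshev's inequality, $\Gamma\succeq nI/2$ fails with probability at most $C\kappa_j/n$. Since $\mathcal I\le1/\kappa_j$ always, this failure contributes at most $C/n$ to $\mathrm E\mathcal I$.

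Suppose now that $\Gamma\succeq nI/2$, and let $\hat x$ maximize the likelihood on $\mathcal N$. From

$$0\le\log\mathcal L_{\{j\}}(\hat x)\le\|g\|\|\hat x\|-n\|\hat x\|^2/4$$

we get $\|\hat x\|\le4\|g\|/n$. Along each ray from $\hat x$ within $\mathcal N$, the function $\log\mathcal L_{\{j\}}(x)+n\|x-\hat x\|^2/4$ is concave with nonpositive initial slope, so it is nonincreasing. Under the normalized likelihood on $\mathcal N$, the distance $\|x-\hat x\|$ is thus stochastically smaller than the norm of a $\mathrm N(0,2I_{q+1}/n)$ vector. Consequently

$$\mathcal I\le4(q+1)/n+32\|g\|^2/n^2.$$

Taking expectations completes the proof. ∎

### A.4 Proof of the main theorem

*Proof of Theorem 1.* Let $\mathcal A$ be an event concerning only the parameters on $J_S$. Divide the posterior probability of $\{S\}\cap\mathcal A$ by that of $S_0$. By (3) and prior independence, all factors outside $J_S$ cancel. Hence

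$$\Pi(\{S\}\cap\mathcal A\mid Y)\le w^{|S|-s}\,\frac{\int_{\mathcal A}\mathcal L_{J_S}\,d\pi_S}{\int\mathcal L_{J_S}\,d\pi_{S_0}}.\tag{6}$$

*Size of the support.* If $k=|S|>2s$, then $k-s\ge k/2$ and $s+|J_S|\le4k$. There are at most $\Lambda^{2k}$ supports of size $k$. Set $a_0=8c_3+6$. By (6), Lemma 4(iii) and $\mathrm E\mathcal L_J=1$,

$$\mathrm E\{\Pi(|S|>2s\mid Y)\mathbf 1_{\mathcal E}\}\le\sum_{k>2s}\Lambda^{(2-a/2+4c_3)k}\le2/\Lambda.$$

*The main block.* If $s=0$, then $J_S$ is empty with high posterior probability, and we set $\Delta_\emptyset=0$. Otherwise, at most $\Lambda^{5s}$ supports have $|S|\le2s$, and each has $|J_S|\le6s$. On $\mathcal E'$, inequality (6) and Lemmas 4 and 5 give

$$\Pi\big(|S|\le2s,\ \Delta_{J_S}>C_1s\ell/T\mid Y\big)\le\Lambda^{(a+6+7c_3+8c_4-4c_1C_1)s}.$$

This is at most $1/\Lambda$ for a large constant $C_1$. Thus, already under (B3′), with high posterior probability,

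$$|S|\le2s\quad\text{and}\quad\Delta_{J_S}\le C_1s\ell/T.\tag{7}$$

Under (B3), the last bound is $o(1/\kappa)$, so $\eta_{J_S}^2=\Delta_{J_S}$. Lemma 2 bounds the squared Frobenius errors of $\Omega_r$ and $\Sigma_r$ on $J_S$ by $C\kappa s\ell/T$.

*The remaining coordinates.* By (3), the posterior of $(d_j,\rho_j)$ given $S$ is $\Pi_j$ for every $j\notin J_S$. On $\mathcal E'$,

$$\Pi_j(\Delta_{\{j\}}>C_1\ell/T)\le\Lambda^{c_3+c_4-4c_1C_1}\le\Lambda^{-2}.$$

By a union bound and (B3), with high posterior probability, $\eta_{\{j\}}^2\le C_1\ell/T=o(1/\kappa)$ for all $j\notin J_S$. Lemma 2 bounds the squared error in each of these diagonal entries by $C\kappa_j\eta_{\{j\}}^2\le C\kappa\ell/T$. The error matrices are block diagonal, so part (b) follows.

On the same event, the total squared Frobenius error is at most

$$\frac{C\kappa s\ell}{T}+C\sum_{j\notin J_S}\kappa_j\eta_{\{j\}}^2\,\mathbf 1\{\kappa_j\eta_{\{j\}}^2\le c\}.$$

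By Lemma 6, the expected posterior mean of the second term is at most $C\sum_j\kappa_j/T$. Markov's inequality proves part (a). ∎

*Proof of Corollary 1.* Define supports through $(\Omega,A)$. Let $\pi_S$ be the product prior given $S$, restricted to positive definite $\Omega$ and not renormalized. Its mass is at most one, and the restriction involves only $J_S$. The Cholesky factor splits into the same blocks as $\Omega$, and $d_j=\Omega_{jj}^{1/2}$ outside $J_S$. Hence (3), (6) and Lemmas 1–3 and 6 are unchanged.

In Lemma 4(iii), the eigenvalues of $\Omega$ stay in $[1/(2M),2M]$ on the cube, where the Cholesky map has bounded derivatives. The same proof applies.

In Lemma 5, each entry of $L_1$ is, up to sign, a minor of $\Omega$ divided by a leading principal minor. Treat the $d_j$ as $|J|$ additional variables. The entries of $Q_1$ are then rational functions of degree at most $Cp^2$, with a common denominator that is positive on the parameter set. Warren's bound has the same form as before, and the proof of Theorem 1 applies. ∎

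### A.5 Proof of the rates for the change

*Proof of (2).* Taking $i=j$ gives $\chi\ge1$. Lemma 1 gives $\int f_{0,j}/f_{0,i}\ge1/\sup f_{0,i}\ge1/\{2(q+1)\kappa\}$. Since $\int\log f_{0,j}=\log\sigma_{0,j}^2$, Jensen's inequality gives $\int f_{0,j}/f_{0,i}\ge\sigma_{0,j}^2/\sigma_{0,i}^2$.

For $q=1$, let $\rho_i,\rho_j$ be the true coefficients, and put $x=1-|\rho_i|$ and $y=1-|\rho_j|\ge1/\kappa$. Then

$$\int\frac{f_{0,j}}{f_{0,i}}=\frac{1-\rho_j^2+(\rho_i-\rho_j)^2}{1-\rho_i^2}\ge\frac{y+(x-y)^2}{2x}.$$

This is at least $1/4$ if $x\le2y$, and at least $(y+x^2/4)/(2x)\ge\sqrt y/2$ otherwise. ∎

**Lemma 7.** *Let $P_1,P_2$ be Hermitian with eigenvalues in $[1/2,2]$. If $P_2=(I+N)P_1(I+N)^*$ with $N$ nilpotent, then $\|N\|_{\rm F}\le C\|P_2-P_1\|_{\rm F}$.*

*Proof.* Put $N'=P_1^{-1/2}NP_1^{1/2}$ and $P=P_1^{-1/2}P_2P_1^{-1/2}=(I+N')(I+N')^*$. Nilpotence gives $\operatorname{tr}N'=0$ and $\det P=1$. The eigenvalues of $P$ lie in $[1/4,4]$, so

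$$\|N'\|_{\rm F}^2=\operatorname{tr}(P-I)-\log\det P\le C\|P-I\|_{\rm F}^2.$$

The eigenvalue bounds on $P_1$ now give the claim. ∎

*Proof of Theorem 2.* Work on the event (7). Outside $J_S\times J_S$, the matrices $\Omega_{21}$, $\Omega_{0,21}$, $G-I$ and $G_0-I$ vanish. We therefore restrict all matrices to $J_S$.

The matrix $X=G_0^{-1}G-I$ is strictly upper triangular, so $N(z)=W_{0,1}(z)XW_{0,1}(z)^{-1}$ is nilpotent. From $W_2=W_1G^{-1}$ and $W_{0,2}=W_{0,1}G_0^{-1}$ we get $H_2^{-1}=(I+N)H_1^{-1}$. Consequently

$$P_2(z)=\{I+N(z)\}P_1(z)\{I+N(z)\}^*,\qquad|z|\le1.\tag{8}$$

Put $X'=B_{0,1}XB_{0,1}^{-1}$. By (B1), $\|G-G_0\|_{\rm F}=\|G_0X\|_{\rm F}\le M^2\|X'\|_{\rm F}$.

For part (b), (7) gives $u_r^2\le C_1s\ell/T=o(1)$. Applying Lemma 7 to (8) at $z=0$ yields

$$\bar\chi^{-1}\|X'\|_{\rm F}^2\le\sum_{i,j}(X'_{ij})^2\frac{\sigma_{0,j}^2}{\sigma_{0,i}^2}=\|N(0)\|_{\rm F}^2\le C(u_1^2+u_2^2)\le\frac{Cs\ell}{T}.$$

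This proves (b).

For part (a), Lemma 2 lets us apply Lemma 7 at every point of the circle. Integrating gives

$$\chi^{-1}\|X'\|_{\rm F}^2\le\sum_{i,j}(X'_{ij})^2\int\frac{f_{0,j}}{f_{0,i}}=\int\|N\|_{\rm F}^2\le C\eta_{J_S}^2\le\frac{Cs\ell}{T}.$$

Thus $\|G-G_0\|_{\rm F}^2\le C\chi s\ell/T$, which tends to zero by (2) and (B3). Write $\Xi=\Omega_2-\Omega_{0,2}$. Since $\Omega_{21}=\Omega_2-G^{\rm T}\Omega_2G$,

$$\Omega_{21}-\Omega_{0,21}=(\Xi-G_0^{\rm T}\Xi G_0)-(G^{\rm T}\Omega_2G-G_0^{\rm T}\Omega_2G_0).$$

The matrix $G_0-I=(I-L_{0,2})^{-\rm T}(L_{0,2}-L_{0,1})^{\rm T}$ has operator norm at most $M\delta$. The operator norms of $G$, $G_0$ and $\Omega_2$ are bounded. Hence

$$\|\Omega_{21}-\Omega_{0,21}\|_{\rm F}\le C\delta\|\Xi\|_{\rm F}+C\|G-G_0\|_{\rm F}.$$

On the block $J_S$ we have $\|\Xi\|_{\rm F}^2\le C\kappa s\ell/T$, and (a) follows. ∎

### A.6 Proof of the lower bounds

We use Fano's inequality in the following form (see Tsybakov, 2009, Chapter 2). Suppose that $m\ge4$ laws are each within Kullback–Leibler divergence $(\log m)/4$ of one reference law, and that their targets are mutually at least $2\epsilon$ apart. Then every estimator errs by at least $\epsilon$ with probability at least $1/4$ under one of these laws.

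Each bound in Theorem 3 is a sum of two terms, so it suffices to obtain each term separately. Note that $\kappa\le T$. Below, $c_*$ is a sufficiently small constant depending only on $q$.

Put $k=\lceil s/10^4\rceil$, so that $4k\le s$. At most $2^kn^{k/2}$ words in $[n]^k$ lie within Hamming distance $k/2$ of a given word. If $k\le n$, at least $(n/e)^k$ words have distinct letters. For $n\ge1000$, greedy selection therefore gives a *code* of at least $n^{k/4}$ words at mutual distance at least $k/2$. When $k\le n$, its words may be taken to have distinct letters. Let $I_1=[\lfloor p/2\rfloor]$ and $I_2=[p]\setminus I_1$.

*First family: the term $\kappa p/T$.* Take $L_r=A=0$, $\rho_*=1-1/\kappa$ and $h^2=c_*\kappa/T$. For $\omega\in\{0,1\}^p$, let component $j$ be AR(1) with

$$\rho_j=\rho_*-h\omega_j/\kappa,\qquad d_j^2=(1-\rho_j^2)/(1-\rho_*^2).$$

If $\omega_j=1$, then $d_j^2-1\in[h/4,h]$. Every observed coordinate has innovation variance $1-\rho_*^2\ge1/\kappa$ and variance at most $1$.

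Relative to $\omega=0$, each transition of each coordinate therefore contributes at most $h^2/(2\kappa)$ to the divergence. Its first observation contributes at most $Ch^2$. The total is at most $Cc_*p$. The Varshamov–Gilbert bound supplies $2^{p/8}$ vectors $\omega$ at mutual distance at least $p/8$. Their precision matrices have squared separation at least $cph^2$, and Fano's inequality gives the term $\kappa p/T$.

*Second family: rotations.* Let $s\le p$. Give the components in $I_1$ and $I_2$ the AR(1) coefficients $\rho'=1-1/\kappa$ and $\rho''=1-2/\kappa$. Their innovation variances satisfy $\sigma''^2/\sigma'^2\in[4/3,2]$, so $\bar\chi\le2$. Put $E=\operatorname{diag}(\sigma',\sigma'')$, and let $O$ be the planar rotation through the angle $h$, where $h^2=c_*\kappa(\log p)/T$.

Take a code of injections $\omega:[k]\to I_2$. Let $B_1$ equal $EOE^{-1}$ on each pair $\{i,\omega(i)\}$ and the identity elsewhere. Each of these $2\times2$ matrices is within $Ch$ of the identity. Its QR decomposition represents it in the model, with at most one small nonzero sub-diagonal entry in each of $L_1$ and $A$. Moreover,

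$$|(\Omega_1)_{i,\omega(i)}|=\sin h\cos h\,\frac{\sigma''^2-\sigma'^2}{\sigma'\sigma''}\ge ch.$$

On each pair, $E^{-1}Y_{1,t}$ is a first-order vector autoregression with standard normal innovations and coefficient $O^{\rm T}\operatorname{diag}(\rho',\rho'')O$. This coefficient is within $2h/\kappa$ of its value at $h=0$ in operator norm. Also $\mathrm E\|E^{-1}Y_{1,t}\|^2\le2\kappa$. Each transition therefore contributes at most $4h^2/\kappa$ to the divergence from the law with $h=0$. The total is at most

$$Ckh^2(1+T/\kappa)\le Cc_*k\log p.$$

If $K=2$, put $B_2=B_1(I+\delta\sum_{i\le k}e_ie_{k+i}^{\rm T})$, where the $e_i$ are coordinate vectors and $2k\le|I_1|$. This keeps $D$ and $A$ and gives $L_2=L_1-\delta\sum_{i\le k}e_{k+i}e_i^{\rm T}$. The sparsity is at most $4k$, and $\|L_2-L_1\|_{\rm op}=\delta$. Since $\delta\le1$ and $h$ is small, all eigenvalues lie in $[1/4,4]$.

The second period is a fixed invertible transform of an independent copy of the first, so the divergence doubles. For $i\le k$ and $j\in I_2$,

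$$(\Omega_{21})_{k+i,j}=\delta(\Omega_1)_{ij}.$$

The squared separations are thus at least $ckh^2$ for $\Omega_1$ and $c\delta^2kh^2$ for $\Omega_{21}$. This gives the term $\kappa\delta^2s(\log p)/T$ in (b). Taking $\delta=0$ gives the sparsity term in (a) for $s\le p$.

*Third family: shears.* Take $D=I$, $A=0$ and $L_K=L$, with $L_1=0$ if $K=2$. Here $L$ has $k$ entries equal to $h$, all in $I_2\times I_1$. The $I_2\times I_1$ submatrix of $\Omega_K$ is $-L$, and the same holds for $\Omega_{21}$ when $K=2$. Condition (B1) holds with $M=4$ if $\|L\|_{\rm op}\le1/2$.

Give the components in $I_1$ the AR(1) spectrum $f$ with coefficient $1-x$, where $0<x\le1$. Give those in $I_2$ a unit-variance spectrum $g$ with lag-one autocorrelation $\gamma_1$. Conditionally on the coordinates in $I_2$, the matrix $L$ only shifts the mean of those in $I_1$. The divergence from $L=0$ is therefore

$$\frac{kh^2}{2}\Big\{1+(T+q-1)\int\frac gf\Big\},\quad\text{where}\quad\int\frac gf=\frac{x^2+2(1-x)(1-\gamma_1)}{x(2-x)}\le x+\frac{2(1-\gamma_1)}{x}.\tag{9}$$

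If $q\ge2$, let $g$ have AR polynomial $\{1-(1-x)z\}^2$. Then $1-\gamma_1=x^2/\{1+(1-x)^2\}\le x^2$. Hence $\int g/f\le3x$, and the persistence is $1/x$.

For part (a) with $q\ge2$, choose $x=1/\kappa$. Form $k$ disjoint groups of $n=\lfloor|I_1||I_2|/k\rfloor$ positions in $I_2\times I_1$. Here $n\ge1000$ and $\log n\asymp\log(ep^2/s)$. Let each codeword select one position from each group, and take $h^2=c_*\kappa(\log n)/T$. Then $\|L\|_{\rm op}^2\le kh^2\le2c_*$, and (9) is at most $Cc_*k\log n$. The squared separation is at least $kh^2$. This completes the proof of (a).

For the remaining term in (b), choose the spectra as follows.

- If $q\ge2$, keep the double root and take $x=\min(1,6/\chi)$. If $x=1$, all components are white noise. Otherwise, Lemma 1 with $q=2$ bounds $f$ and $g$ by $\chi$, so both $\int g/f$ and $\int f/g$ are at least $1/\chi$. In either case $\int g/f\le18/\chi$.
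- If $q=1$, take $x=\chi/\kappa$ and let $g$ be AR(1) with coefficient $1-1/\kappa$. Then $\bar\chi\le\chi$. Since $\chi^2\le\kappa$, (9) gives $\int g/f\le3/\chi$.

In both cases the constraints on $\kappa$ and $\chi$ are met. Put the entries of $L$ at the positions $(\omega(i),i)$, for a code of injections $\omega:[k]\to I_2$, and take $h^2=c_*\chi(\log p)/T$. Then $\|L\|_{\rm op}=h\le\min(\delta,1/2)$, and (9) is at most $Cc_*k\log p$. The matrices $\Omega_{21}$ have squared separation at least $kh^2$. Fano's inequality gives the term $\chi s(\log p)/T$ and completes the proof of Theorem 3. ∎
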